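# Almost Everywhere Convergence of Viscosity Approximations with Variable S-Mappings: A Square Root Law for Order Preserving Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity scheme for a generalized equilibrium problem and finitely many nonexpansive mappings in $L^2$. The data are order preserving, and the parameters change at every step and have nondegenerate limits. Let $k$ be the contraction constant, $\alpha_n$ the viscosity steps, and $\theta=\limsup(1/\alpha_{n+1}-1/\alpha_n)$. Let $\gamma$ measure the squared deviation of the parameters from their limits, relative to $\alpha_n$. We prove dominated almost everywhere convergence when $\gamma+2k+\max\{\theta,2k\}<2$. If $\alpha_n=1/(1+\theta n)$, $\theta,\gamma>0$ and $\gamma+2k+\theta>2$, suitable weights give divergence almost everywhere, even for two measure preserving transformations. For $\alpha_n=1/(n+1)$, a constant contraction, and a two-mapping scheme with one monotone weight $a_n\to a\in(0,1)$, almost everywhere convergence holds for all order preserving data if and only if $a_n-a=O(n^{-1/2})$.

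**Keywords:** Viscosity approximation; S-mapping; Generalized equilibrium problem; Almost everywhere convergence.

**2020 Mathematics Subject Classification:** 47H09; 47H07; 47H25; 47J25.

## 1 Introduction

Throughout, $H$ is the real Hilbert space $L^2(\Omega,\mu)$, and $C\subset H$ is nonempty, closed and convex, with metric projection $P_C$. A mapping $T$ is *nonexpansive* when $\|Tx-Ty\|\le\|x-y\|$, and *order preserving* when $x\le y$ implies $Tx\le Ty$. Given $F:C\times C\to\mathbb R$ and $A:C\to H$, the generalized equilibrium problem asks for $z\in C$ with
$$F(z,y)+\langle Az,y-z\rangle\ge0\qquad(y\in C).\tag{1.1}$$
We write $EP$ for its solution set. For nonexpansive $T_1,\dots,T_N:C\to C$ we put $\mathcal F=EP\cap\bigcap_j\operatorname{Fix}T_j$.

In 2000, Moudafi [14] replaced the anchor of Halpern's iteration [7, 22] by a contraction $f$. In 2007 and 2008, Takahashi and Takahashi [18, 19] combined such iterations with equilibrium problems. In 2009, Kangtunyakarn and Suantai [11] introduced the S-mappings
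$$U_{n,0}=I,\qquad U_{n,j}=\alpha_1^{n,j}T_jU_{n,j-1}+\alpha_2^{n,j}U_{n,j-1}+\alpha_3^{n,j}I,\qquad S_n=U_{n,N},\tag{1.2}$$
where each triple of weights is a probability vector. In 2010, Inprasit [8] considered the scheme with $x_1\in C$, $z_n\in C$ and
$$\begin{cases}F(z_n,y)+\langle Ax_n,y-z_n\rangle+\frac1{\lambda_n}\langle y-z_n,z_n-x_n\rangle\ge0\quad(y\in C),\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+(1-\alpha_n-\beta_n)S_nz_n.\end{cases}\tag{1.3}$$
The theorem of [8] asserts norm convergence to $z=P_{\mathcal F}f(z)$. It requires no rate from the weights: they must stay away from degenerate values, and their consecutive differences must tend to zero. Recent work on variable parameters [24, 25] also concerns norm convergence.

When the unknown is a function, one also wants the computed values $x_n(\omega)$ to converge. For one linear mapping, Halpern's iterates with $\alpha_n=1/(n+1)$ are ergodic averages. Akcoglu [1] proved that these converge almost everywhere for positive contractions, and Irmisch [9] treated fractional averages. Positivity cannot simply be dropped [5]. For nonlinear order preserving mappings, Krengel [12] showed that Cesàro means of the orbit may diverge. Wittmann [21] and Yoshimoto [23] obtained positive results under further assumptions. These theorems concern one fixed operator.

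In this paper we determine how much variation of the parameters in (1.3) is compatible with almost everywhere convergence. The critical size is $\sqrt{\alpha_n}$. The results are easiest to read for the special case
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\big[\beta x_n+(1-\beta)T_2\big(a_nT_1x_n+(1-a_n)x_n\big)\big],\tag{1.4}$$
in which $C=H$, $F=0$, $A=0$ and $0<a_n<1$. Let $f$ be constant and $\alpha_n=1/(n+1)$. Consider all order preserving nonexpansive $T_1,T_2$ with a common fixed point.

* Let $\beta=0$. The bound $|a_n-\frac12|\le\varrho/\sqrt n$ guarantees almost everywhere convergence if $\varrho<\frac12$, and does not if $\varrho>\frac12$.
* Let $0\le\beta<1$, and let $a_n\to a\in(0,1)$ monotonically. Almost everywhere convergence is guaranteed exactly when $a_n-a=O(n^{-1/2})$, with any constant.

The convergence theorems are proved for the full scheme (1.3), while the counterexamples use linear $T_j$. We know of no earlier form of these thresholds, even for linear mappings.

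The main device is to dominate every varying convex combination by a multiple of a fixed mean of quadratic type. This majorant is nonlinear even for linear data, and we control it by an obstacle problem.

Several ingredients are borrowed. The quadratic measure of deviation is suggested by Kakutani's theorem [10]. The weights $j(j+1)$ in our energy estimates are those of Lieder [13]. Theorem 3.3 uses Browder's approximants [4] and frequency envelopes as in Tao [20]. The test function in Theorem 3.4 comes from Stein's work on spherical means [17]. That a drift can destroy pointwise convergence is known for convolution powers [2].

## 2 Preliminaries

Let $H_+$ be the positive cone of $H$. We say that $x_n\to z$ *in order* if $x_n\to z$ almost everywhere and $\sup_n|x_n|\in H$. This implies norm convergence. The letter $K$ denotes constants that may change from line to line. We use three elementary facts.

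First, $\|\sup_n|y_n|\|^2\le\sum_n\|y_n\|^2$, so a square summable sequence tends to zero in order.

Second, if $T:H\to H$ is order preserving and nonexpansive, then $(Tx-Ty)^+\le T(x\vee y)-Ty$. Hence
$$\|(Tx-Ty)^+\|\le\|(x-y)^+\|.\tag{2.1}$$

Third, if $\Theta$ is an order preserving strict contraction of $H$ or $H_+$ and $y\le\Theta y$, then $y$ lies below the fixed point of $\Theta$. We call this the *comparison principle*.

We assume that $C$ is a sublattice, that is, closed under $\vee$ and $\wedge$. The conditions on $F$ are, for $x,y,w\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tw+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous;

(A5) $F(x,x\wedge y)+F(y,x\vee y)\le0$.

For $F(x,y)=\varphi(y)-\varphi(x)$, condition (A5) says that $\varphi$ is submodular.

**Lemma 2.1.** *For $r>0$ and $x\in H$ there is a unique $J_rx\in C$ such that*
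$$F(J_rx,y)+\tfrac1r\langle y-J_rx,J_rx-x\rangle\ge0\qquad(y\in C).$$
*The mapping $J_r$ is nonexpansive and order preserving. In particular, so is $P_C$.*

*Proof.* Existence, uniqueness and nonexpansiveness hold under (A1)–(A4) by [3, 6]. Let $x\le x'$, $v=J_rx$ and $v'=J_rx'$. Test the two inequalities with $v\wedge v'$ and $v\vee v'$, add them, and use (A5). This gives $\|(v-v')^+\|^2\le\langle(v-v')^+,x-x'\rangle\le0$. The case $F=0$ gives the known assertion about $P_C$ [15]. □

Our standing assumptions are the following.

**(H1)** $C$ is a sublattice, $F$ satisfies (A1)–(A5), and $\mathcal F\ne\emptyset$. The mappings $T_1,\dots,T_N$ and, for some $\sigma>0$, the mapping $I-\sigma A$ are order preserving and nonexpansive. The mapping $f:C\to C$ is order preserving with Lipschitz constant $k<1$.

**(H2)** $0<\alpha_n<1$, $0\le\beta_n\le1-\alpha_n$, $0<\lambda_n<\sigma$, and
$$\alpha_n\to0,\qquad\beta_n\to\beta<1,\qquad\lambda_n\to\lambda\in(0,\sigma),\qquad\alpha_i^{n,j}\to\alpha_i^j.$$
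Here $\alpha_1^j>0$ for all $j$, and $\alpha_1^j<1$ for $j<N$. Any of the sequences $\{\beta_n\}$, $\{\alpha_i^{n,j}\}_n$ with limit zero is identically zero.

Nonexpansiveness of $I-\sigma A$ means that $A$ is $\frac\sigma2$-inverse strongly monotone. With the convention $0/0=0$, define
$$\theta=\limsup_n\Big(\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\Big)\ge0,$$
$$\gamma=\limsup_n\frac{\sigma(\lambda_n-\lambda)^2}{\lambda^2(\sigma-\lambda)\alpha_n}+\limsup_n\frac{(\beta_n-\beta)^2}{\beta(1-\beta)\alpha_n}+\sum_{j=1}^N\limsup_n\sum_{i=1}^3\frac{(\alpha_i^{n,j}-\alpha_i^j)^2}{\alpha_i^j\,\alpha_n}.$$

**Normalization.** We have $z_n=J_{\lambda_n}(x_n-\lambda_nAx_n)$ and $EP=\operatorname{Fix}J_\lambda(I-\lambda A)$. So $\mathcal F$ is closed and convex, and $z=P_{\mathcal F}f(z)$ has a unique solution.

Replace $A$ by $A-Az$ and $F(x,y)$ by $F(x,y)+\langle Az,y-x\rangle$, and translate $z$ to the origin. This preserves the scheme and the assumptions. Extend $f$, the $T_j$ and $Q=I-\sigma A$ to $H$ by composing them with $P_C$. Then $Q$, $J_r$ and the $T_j$ fix $0$, and
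$$\langle f(0),y\rangle\le0\qquad(y\in\mathcal F).\tag{2.2}$$

**One step as a system of convex combinations.** Fix $0<r<\inf_n\lambda_n$. Put $b_n=\beta_n/(1-\alpha_n)$ and $L=N+4$. For $\xi_0=x\in H$ solve successively
$$\begin{aligned}\xi_1&=(1-\lambda_n/\sigma)\xi_0+(\lambda_n/\sigma)Q\xi_0,\\ \xi_2&=(r/\lambda_n)\xi_1+(1-r/\lambda_n)J_r\xi_2,\qquad\xi_3=J_r\xi_2,\\ \xi_{j+3}&=\alpha_1^{n,j}T_j\xi_{j+2}+\alpha_2^{n,j}\xi_{j+2}+\alpha_3^{n,j}\xi_3\qquad(1\le j\le N),\\ \xi_L&=b_n\xi_0+(1-b_n)\xi_{L-1},\end{aligned}$$
and put $G_nx=\xi_L$. The equation for $\xi_2$ is solved by the contraction principle. Since $(\xi_3-\xi_2)/r=(\xi_3-\xi_1)/\lambda_n$, we have $\xi_3=J_{\lambda_n}\xi_1$. Thus (1.3) reads
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)G_nx_n.\tag{2.3}$$

Delete the terms whose weights vanish identically, and write the system as
$$\xi_i=\sum_{e\in E_i}q_{n,e}V_e\xi_{\iota(e)}\qquad(1\le i\le L).\tag{2.4}$$
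Each $V_e$ is order preserving and nonexpansive, $V_e0=0$, and $q_{n,e}\to p_e>0$. We have $\iota(e)<i$, except for one term of the second equation, whose weight is at most $1-r/\sigma$. Let $G$ be the mapping obtained with the limit weights $p_e$.

Consider the Markov chain that starts at $L$, moves from $i$ to $\iota(e)$ with probability $p_e$ for $e\in E_i$, and stops at $0$. Let $g_i$ be its expected number of visits to $i$. Then $0<g_i\le1$ for $i\ne2$, and $0<g_2\le\lambda/r$. Iterating along the chain shows that, for real numbers $h_i,t_i$,
$$h_i\le\sum_{e\in E_i}p_eh_{\iota(e)}+t_i\quad(1\le i\le L)\quad\Longrightarrow\quad h_L\le h_0+\sum_ig_it_i.\tag{2.5}$$

Put $\chi_{n,i}^2=\sum_{e\in E_i}(q_{n,e}-p_e)^2/p_e$. We have $b_n=\beta_n+O(\alpha_n)$ and
$$\chi_{n,1}^2=\frac{(\lambda_n-\lambda)^2}{\lambda(\sigma-\lambda)},\qquad\frac\lambda r\chi_{n,2}^2=\frac{(\lambda_n-\lambda)^2}{\lambda_n^2(1-r/\lambda)}.$$
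Therefore
$$\gamma':=\sum_ig_i\limsup_n\frac{\chi_{n,i}^2}{\alpha_n}\le\frac\gamma{1-r/\lambda}.\tag{2.6}$$

**Lemma 2.2.** *The mappings $G_n$ and $G$ are order preserving and nonexpansive, they fix $0$, and $\operatorname{Fix}G=\mathcal F$. There is a mapping $D$ of $H$ into a finite power of $H$, with $D0=0$, such that*
$$\|Gx-Gy\|^2+\|Dx-Dy\|^2\le\|x-y\|^2,\tag{2.7}$$
$$\|G_nx-Gx\|\le K|q_n-p|\,\|Dx\|,\qquad\|G_{n+1}x-G_nx\|\le K|q_{n+1}-q_n|\,\|Dx\|.\tag{2.8}$$

*Proof.* The first three properties follow by induction on $i$ in (2.4), using the comparison principle for $i=2$. With $\xi_i$ computed from the weights $p$, let
$$Dx=\big(\sqrt{g_ip_e}\,(V_e\xi_{\iota(e)}-\xi_i)\big)_{i,\ e\in E_i}.$$
The identity $\|\bar y\|^2=\sum p_e\|y_e\|^2-\sum p_e\|y_e-\bar y\|^2$ for $\bar y=\sum p_ey_e$, together with (2.5), gives (2.7).

Clearly $\mathcal F\subset\operatorname{Fix}G$. If $Gx=x$, then $Dx=0$ by (2.7), so in each equation all the vectors $V_e\xi_{\iota(e)}$ equal $\xi_i$. The first two equations give $x=Qx=J_rx$. Hence $x\in C$, $Ax=0$ and $x\in EP$. Since $0<\alpha_1^j<1$ for $j<N$, the next equations give $T_jx=x$ for $j<N$. Finally $T_Nx=\xi_{L-1}=\xi_L=x$.

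Let $\xi,\xi'$ correspond to the same $x$ and to weights $q,q'\in\{p,q_1,q_2,\dots\}$. Then
$$\xi_i-\xi_i'=\sum_eq_e(V_e\xi_{\iota(e)}-V_e\xi'_{\iota(e)})+\sum_e(q_e-q_e')(V_e\xi'_{\iota(e)}-\xi_i').$$
By induction, $\max_i\|\xi_i-\xi_i'\|\le K|q-q'|\max_{i,e}\|V_e\xi'_{\iota(e)}-\xi_i'\|$. The choice $q'=p$ gives the first inequality of (2.8). It also shows that $\|V_e\xi_{\iota(e)}-\xi_i\|\le K\|Dx\|$ for every $q=q_n$. The choice $q=q_{n+1}$, $q'=q_n$ now gives the second. □

The next lemma dominates all the $G_n$ by a single one-parameter family.

**Lemma 2.3.** *Let $0<\varepsilon_n\to0$ and $2\nu>\sum_ig_i\limsup_n\chi_{n,i}^2/\varepsilon_n$. There are $\varepsilon_*>0$, mappings $\Phi_\varepsilon:H_+\to H_+$ and functions $\ell_\varepsilon:H_+\to[0,\infty)$ such that the following hold for $0\le\varepsilon'\le\varepsilon\le\varepsilon_*$ and $y,y'\in H_+$.*

(a) *$\Phi_\varepsilon y$ is nondecreasing in $y$ and in $\varepsilon$, and $G_n\le\Phi_{\varepsilon_n}$ on $H_+$ for all large $n$.*

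(b) *$\Phi_\varepsilon0=0$ and $\|\Phi_\varepsilon y-\Phi_{\varepsilon'}y'\|\le(1+K\varepsilon)\|y-y'\|+K(\varepsilon-\varepsilon')\|y'\|$.*

(c) *$\|\Phi_\varepsilon y-\Phi_{\varepsilon'}y'\|^2\le(1+2\nu\varepsilon)\|y-y'\|^2+(\varepsilon-\varepsilon')\big(\ell_\varepsilon(y)-\ell_{\varepsilon'}(y')\big)+K(\varepsilon-\varepsilon')^2\|y'\|^2$.*

(d) *$\|\Phi_\varepsilon y\|^2\le\|y\|^2+2\varepsilon\ell_\varepsilon(y)$ and $\ell_\varepsilon(y)\le\nu\|y\|^2$.*

(e) *If $y\le\Phi_0y$, then $y=\Phi_0y\in\mathcal F$.*

*Proof.* Choose $\eta\in(0,1)$ and $\nu_i>0$ so that $\sum g_i\nu_i<\nu$ and $\chi_{n,i}^2\le2(1-\eta)^2\nu_i\varepsilon_n$ for large $n$. For nonnegative numbers $t=(t_e)_{e\in E_i}$ put
$$\mathcal M_i(t)=\eta\sum p_et_e+(1-\eta)\Big(\sum p_et_e^2\Big)^{1/2}.$$
This mean is nondecreasing in each variable, and
$$|\mathcal M_i(t)-\mathcal M_i(t')|^2\le\sum p_e(t_e-t_e')^2.\tag{2.9}$$
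Since $\sum(q_{n,e}-\eta p_e)^2/p_e=(1-\eta)^2+\chi_{n,i}^2$, the Cauchy–Schwarz inequality gives, for large $n$,
$$\sum q_{n,e}t_e\le\eta\sum p_et_e+\sqrt{(1-\eta)^2+\chi_{n,i}^2}\,\Big(\sum p_et_e^2\Big)^{1/2}\le\frac{\mathcal M_i(t)}{1-\nu_i\varepsilon_n}.\tag{2.10}$$

Applying the means pointwise, define $\zeta_0=y$ and
$$(1-\nu_i\varepsilon)\zeta_i=\mathcal M_i\big((V_e\zeta_{\iota(e)})_{e\in E_i}\big),\qquad\Phi_\varepsilon y=\zeta_L,\qquad\ell_\varepsilon(y)=\sum_ig_i\nu_i\|\zeta_i\|^2.$$
For small $\varepsilon$, (2.9) shows that $\zeta_2$ is the fixed point of an order preserving strict contraction of $H_+$. Induction, the comparison principle and (2.10) give (a), and clearly $\Phi_\varepsilon0=0$.

Let $\zeta_i'$ correspond to $(y',\varepsilon')$. Put $X_i=\|\zeta_i-\zeta_i'\|$ and $B_i=\max_{l<i}X_l$. By (2.9) and Minkowski's inequality,
$$(1-\nu_i\varepsilon)X_i\le B_i+\sqrt{1-r/\lambda}\,(X_i-B_i)^++\nu_i(\varepsilon-\varepsilon')\|\zeta_i'\|.$$
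Use this inductively, first with $y'=0$ and then in general. We get
$$\|\zeta_i\|\le(1+K\varepsilon)\|y\|,\qquad X_i\le(1+K\varepsilon)\|y-y'\|+K(\varepsilon-\varepsilon')\|y'\|.\tag{2.11}$$
This proves (b) and, for small $\varepsilon_*$, the second part of (d).

By (2.9) again,
$$X_i^2-2\nu_i\langle\varepsilon\zeta_i-\varepsilon'\zeta_i',\zeta_i-\zeta_i'\rangle\le\|(1-\nu_i\varepsilon)\zeta_i-(1-\nu_i\varepsilon')\zeta_i'\|^2\le\sum_ep_eX_{\iota(e)}^2.$$
Twice the inner product equals $(\varepsilon+\varepsilon')X_i^2+(\varepsilon-\varepsilon')(\|\zeta_i\|^2-\|\zeta_i'\|^2)$. So (2.5) yields
$$X_L^2\le X_0^2+(\varepsilon+\varepsilon')\sum_ig_i\nu_iX_i^2+(\varepsilon-\varepsilon')\big(\ell_\varepsilon(y)-\ell_{\varepsilon'}(y')\big).$$
Since $\sum g_i\nu_i<\nu$, (2.11) now gives (c) for small $\varepsilon_*$. Taking $y'=0$ and $\varepsilon'=\varepsilon$ in the last display gives the first part of (d).

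Finally, $0\le y\le\Phi_0y$ and $\|\Phi_0y\|\le\|y\|$ force $y=\Phi_0y$. Since all $g_i>0$, (2.5) shows that each mean $\mathcal M_i$ then equals the quadratic mean of its arguments almost everywhere. This happens only when the arguments coincide. Hence the $\zeta_i$ solve (2.4) with weights $p$, and $Gy=y$. □

**Lemma 2.4.** *Let $\Phi_\varepsilon$ be as above and $c>1+\nu$. There is $m_0$ with the following property. For all integers $m'>m\ge m_0$, all $U\in H$ and all $Y\in H_+$, there are*
$$Y\ge w_{m-1}=w_m\ge w_{m+1}\ge\dots\ge w_{m'}\ge0$$
*such that, with the constant $K$ of Lemma 2.3(c),*
$$w_j\ge Y\wedge\frac{cU+j\Phi_{1/j}w_{j-1}}{j+c}\qquad(m\le j\le m'),\tag{2.12}$$
$$(c-\nu-K/m)\|w_m\|^2\le2c\langle U,w_m\rangle.\tag{2.13}$$

*Proof.* With the conventions $w_{m-1}=w_m$ and $w_{m'+1}=0$, consider the system
$$w_j=w_{j+1}\vee\Big(Y\wedge\frac{cU+jh_j}{j+c}\Big),\qquad h_j=\Phi_{1/j}w_{j-1}\qquad(m\le j\le m').$$
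Its right side is a continuous order preserving self-mapping of $[0,Y]^{m'-m+1}$. The iterates of $0$ increase and converge in norm to a solution. It remains to prove (2.13). Put
$$d_j=w_j-w_{j+1},\qquad P_j=\|w_j\|^2-2\langle U,w_j\rangle,$$
$$l_j=\ell_{1/j}(w_{j-1}),\qquad R_j=(j+1)(j+2\nu)\|d_{j-1}\|^2.$$

On the set $\{d_j>0\}$ we have $w_j\le(cU+jh_j)/(j+c)$, that is,
$$h_j\ge w_j+\tfrac cj(w_j-U).\tag{2.14}$$
Let $j<m'$. On the same set $w_{j+1}<Y$, so (2.12) gives $h_{j+1}\le w_{j+1}+\frac c{j+1}(w_{j+1}-U)$. Thus
$$j(j+1)(h_j-h_{j+1})\ge j(j+1+c)d_j+c(w_j-U)\qquad\text{on }\{d_j>0\}.$$
Multiply by $2d_j$ and integrate. Use $2\langle w_j-U,d_j\rangle\ge P_j-P_{j+1}$ and $2\langle h_j-h_{j+1},d_j\rangle\le\|h_j-h_{j+1}\|^2+\|d_j\|^2$, and then Lemma 2.3(c). The result is
$$j(j+1+2c)\|d_j\|^2+c(P_j-P_{j+1})\le j(j+1)\|h_j-h_{j+1}\|^2\le R_j+l_j-l_{j+1}+\frac{K\|w_m\|^2}{j(j+1)}.$$
Since $c>1+\nu$, the first term on the left is at least $R_{j+1}$ when $m_0$ is large. Summing and using $R_m=0$, we obtain
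$$cP_m-l_m\le cP_{m'}-R_{m'}-l_{m'}+(K/m)\|w_m\|^2.\tag{2.15}$$

For $j=m'$ we have $d_j=w_j$. By (2.14) and Lemma 2.3(d),
$$2c\langle w_j-U,w_j\rangle\le j(\|h_j\|^2-\|w_j\|^2)\le(j+\nu)\|w_{j-1}\|^2-j\|w_j\|^2+l_j.$$
Hence
$$cP_j-l_j\le(j+\nu)\|w_j+d_{j-1}\|^2-(j+c)\|w_j\|^2\le\frac{(j+\nu)(j+c)}{c-\nu}\|d_{j-1}\|^2\le R_j$$
for large $m_0$, because $c-\nu>1$. Now (2.15) and $l_m\le\nu\|w_m\|^2$ give (2.13). □

For the counterexamples we need a form of Sawyer's principle [16]. An *automorphism* is an invertible measure preserving transformation.

**Lemma 2.5.** *Let $X_n$ be polynomials with nonnegative coefficients in two noncommuting variables, evaluated at $T_ix=x\circ\tau_i$. Suppose that*
$$t^2\,\mu\{\sup_nX_nu>t\}/\|u\|^2\tag{2.16}$$
*is unbounded over $t>0$, nonzero $u\in L^2_+$, and pairs $\tau_1,\tau_2$ of automorphisms of finite measure spaces. Then $\limsup_nX_nu=\infty$ almost everywhere for some pair of automorphisms of a probability space and some $u\in L^2_+$. If commuting pairs suffice in the hypothesis, this pair can be taken to commute.*

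*Proof.* After scaling, for each $l\ge1$ there is an example $u_l$ on a probability space with
$$\pi_l:=\mu\{\sup_nX_nu_l>1\}\ge8^l\|u_l\|^2>0.$$
Take $\lceil1/\pi_l\rceil$ copies of it, and form the product of all copies for all $l$, with the diagonal action. Let $u$ be the supremum of the functions $2^lu_l$ over all factors. Then $\|u\|^2\le2\sum_l2^{-l}$. The events $\{\sup_nX_nu_l>1\}$ in the different factors are independent, and their probabilities have infinite sum. By the Borel–Cantelli lemma and positivity, $\sup_nX_nu=\infty$ almost everywhere. □

Our examples will live on $\mathbb R^2$ or $\mathbb Z\times\mathbb R^B$. They move points by bounded translations that depend at most on the integer coordinate. Lemma 2.5 applies to them too. Indeed, by monotone convergence we may keep finitely many $n$ and give $u$ bounded support, and then reduce all coordinates modulo a large integer.

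## 3 Main Results

**Theorem 3.1.** *Assume* (H1), (H2) *and*
$$\gamma+2k+\max\{\theta,2k\}<2.\tag{3.1}$$
*Then the sequence generated by* (1.3) *converges in order, and in particular almost everywhere, to $z=P_{\mathcal F}f(z)$.*

*Proof.* Normalize so that $z=0$. By (2.6), we can take $r$ so small that (3.1) holds with $\gamma'$ in place of $\gamma$. Choose $\tau>\theta$, $\rho>\gamma'/2$ and $t$ with
$$\max\{1,\tau+\rho\}<t<2-2k-\rho.$$
Put $c=t/\tau$, $\nu=\rho/\tau$ and $s=1/t$. Then
$$c>1+\nu,\qquad0<s<1,\qquad2c(1-s+sk)<c-\nu.\tag{3.2}$$

Let $j_n=\lceil1/(\tau\alpha_n)\rceil$. Then $j_n\to\infty$, and $j_{n+1}\le j_n+1$ for large $n$. Lemma 2.3 applies with $\varepsilon_n=1/j_n$. The numbers $s_n=\alpha_n(j_n+c)/c$ tend to $s$, and (2.3) becomes
$$x_{n+1}=\frac{cu_n+j_nG_nx_n}{j_n+c},\qquad u_n=s_nf(x_n)+(1-s_n)G_nx_n.\tag{3.3}$$

We first bound $\sup_nx_n^+$. Let $n_0$ be large and $n_1>n_0$. Put
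$$m=\min_{n\ge n_0}j_n,\qquad\delta=\sup_{n\ge n_0}|s_n-s|,\qquad Y=\max_{n_0\le n\le n_1}x_n^+,$$
$$U=sf(Y)+(1-s)\Phi_{1/m}Y+\delta\,|f(Y)-\Phi_{1/m}Y|.$$
By Lemma 2.3(a), $u_n\le U$ for $n_0\le n\le n_1$. Apply Lemma 2.4 with $m'>\max_{n\le n_1}j_n$, and write $w=w_m$.

For $n_0\le n<n_1$ we have
$$x_{n+1}\le Y,\qquad w_{j_{n+1}-1}\ge w_{j_n},\qquad\Phi_{1/j_n}w_{j_n-1}\ge G_nw_{j_n-1}.$$
So (3.3), (2.12) and (2.1) give
$$\|(x_{n+1}-w_{j_{n+1}-1})^+\|\le\frac{j_n}{j_n+c}\|(x_n-w_{j_n-1})^+\|.$$
Since $c>1$ and $j_n\le j_{n_0}+n-n_0$, it follows that
$$\|(x_n-w)^+\|\le\frac{j_{n_0}\|x_{n_0}\|}{j_{n_0}+n-n_0}\qquad(n_0\le n\le n_1).\tag{3.4}$$
The right side is square summable and does not involve $n_1$. Hence $\|Y\|\le\|w\|+K(n_0)$.

On the other hand, (2.13), (3.2) and Lemma 2.3(b) give, for large $n_0$,
$$\|w\|\le\frac{2c\|U\|}{c-\nu-K/m}\le\kappa\|Y\|+K\|f(0)\|$$
with a fixed $\kappa<1$. Thus $\|Y\|$ is bounded independently of $n_1$, and $\sup_nx_n^+\in H$.

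Next, let $\bar y=\limsup_nx_n^+$ and $Y_{n_0}=\sup_{n\ge n_0}x_n^+$, so that $Y_{n_0}\to\bar y$ in norm. For $n\ge n_0$,
$$x_{n+1}\le\alpha_n|f(Y_{n_0})|+\Phi_{1/m}Y_{n_0}.$$
Letting $n\to\infty$ and then $n_0\to\infty$ gives $\bar y\le\Phi_0\bar y$. By Lemma 2.3(e), $\bar y=\Phi_0\bar y\in\mathcal F$.

For each large $n_0$, choose $n'>n_0$ so that the squares of the right side of (3.4), summed over $n\ge n'$, total at most $n_0^{-2}$. Then choose $n_1\ge n'$ with
$$\Big\|\big(\bar y-\max_{n'\le n\le n_1}x_n^+\big)^+\Big\|\le1/n_0.$$
For this $n_1$ we have $\|(\bar y-w)^+\|\le2/n_0$ and $w\le Y\le Y_{n_0}$. So $w\to\bar y$, $Y\to\bar y$ and $U\to sf(\bar y)+(1-s)\bar y$ as $n_0\to\infty$. Passing to the limit in (2.13) and using (2.2), we get
$$(c-\nu)\|\bar y\|^2\le2c\langle sf(\bar y)+(1-s)\bar y,\bar y\rangle\le2c(1-s+sk)\|\bar y\|^2.$$
By (3.2), $\bar y=0$.

The assumptions are invariant under the reflection $x\mapsto-x$. Hence also $\sup_nx_n^-\in H$ and $x_n^-\to0$ almost everywhere. □

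The next theorem shows that the constant in (3.1) is sharp when $2k\le\theta$.

**Theorem 3.2.** *Let $\theta,\gamma>0$ and $0\le k<1$ satisfy $\gamma+2k+\theta>2$. Put $\alpha_n=1/(1+\theta n)$ and $\delta_n=\min\{\sqrt{\gamma\alpha_n},\frac12\}$. There are signs $\rho_n=\pm1$, automorphisms $\tau_1,\tau_2$ of a probability space, and an order preserving affine mapping $f$ with Lipschitz constant $k$, such that* (1.4) *with*
$$\beta=0,\qquad a_n=\tfrac12(1+\rho_n\delta_n),\qquad T_ix=x\circ\tau_i,\qquad x_1=0$$
*satisfies $\limsup_nx_n=\infty$ almost everywhere.*

These data satisfy (H1) and (H2), and the quantities $\theta,\gamma$ of Section 2 take the given values.

*Proof.* Take $f(x)=u+\frac k2T_2(T_1x+x)$, and write $\tau_+=\tau_1\tau_2$, $\tau_-=\tau_2$. Any pair of automorphisms $\tau_\pm$ arises in this way. Then
$$x_{n+1}=\sum_{m=1}^n\alpha_m\prod_{j=m+1}^n\big(1-(1-k)\alpha_j\big)\;S_n'\cdots S_{m+1}'u,\tag{3.5}$$
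where
$$S_n'x=\sum_\pm\tfrac12(1\pm\rho_n\delta_n')\,x\circ\tau_\pm,\qquad\delta_n'=\frac{(1-\alpha_n)\delta_n}{1-(1-k)\alpha_n}\sim\delta_n.$$
By Lemma 2.5 it suffices to choose signs for which (2.16) is unbounded.

We begin with a calculation on $\mathbb R$. Let $\psi(y)=e^{-|y|}$, so that $\|\psi\|=1$ and $|\psi'|=\psi$. For $h>0$ and a standard normal variable $Z$ put
$$\psi_t(y)=\mathbb E\,\psi(y+th+\sqrt hZ),\qquad\Psi=\psi_1\vee\psi_{-1}.$$
Since $\langle\psi(\cdot+v),\psi\rangle\ge1-v^2/2$, we have $\langle\psi_{\pm1},\psi\rangle\ge1-(h+h^2)/2$. Also $(\psi_1-\psi_{-1})/(2h)\to\psi'$ in $L^2$ as $h\to0$. Therefore
$$\|\Psi\|\ge\tfrac12\langle\psi_1+\psi_{-1},\psi\rangle+\tfrac12\langle|\psi_1-\psi_{-1}|,\psi\rangle\ge1+h/2-o(h).$$
Because $\gamma+2k+\theta>2$, we can fix a small $h$ and a simple function $0\le\Psi_0\le\Psi$ with
$$\varrho:=\|\Psi_0\|^2e^{h(\theta+2k-2)/\gamma}>1.\tag{3.6}$$

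Next we choose the signs. Let $1,\vartheta_1,\vartheta_2,\dots$ be rationally independent. For each integer $B\ge1$ let $\Lambda=\Lambda_B=e^{B\theta h/\gamma}$, and select an infinite set of positive integers $M$. Do this so that the intervals $[M,\Lambda_BM)$, for all selected pairs $(B,M)$, are disjoint. Split the integers of such an interval into the blocks
$$I_b=\big[Me^{(b-1)\theta h/\gamma},Me^{b\theta h/\gamma}\big)\qquad(1\le b\le B).$$
Put $\rho_j=\operatorname{sgn}\sin(2\pi j\vartheta_b)$ on $I_b$, and $\rho_j=1$ outside all the intervals. For fixed $B$ and a fixed integer $s\ge0$, Weyl's equidistribution theorem and partial summation give, as $M\to\infty$,
$$\sum_{j\in I_b}\delta_j^2\to h,\qquad\sum_{j\in I_b}\delta_j\delta'_{j+s}\rho_j\rho_{j+s}\to h\,t_b(s),\tag{3.7}$$
where $t_b(s)=1-4\operatorname{dist}(s\vartheta_b,\mathbb Z)$. By Kronecker's theorem the vectors $(t_b(s))_{b\le B}$ are dense in $[-1,1]^B$.

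For a selected pair $(B,M)$, work on $\mathbb Z\times\mathbb R^B$, and let $e_b$ be the coordinate vectors of $\mathbb R^B$. Define
$$\tau_\pm(j,y)=\begin{cases}(j-1,\ y\pm\delta_j\rho_je_b),&j\in I_b,\\(j-1,\ y),&j\notin[M,\Lambda M),\end{cases}\qquad u(j,y)=1_{[M/2,M)}(j)\prod_{b=1}^B\psi(y_b).$$
Then $\|u\|^2\le M$.

Let $\Lambda M\le j_0\le2\Lambda M$, $s\le M$ and $n=j_0+s$. The value $S_n'\cdots S_{m+1}'u(j_0,y)$ is the expectation of $u$ at the end of a random path from $(j_0,y)$. The path leaves level $j$ by $\tau_\pm$ with probability $\frac12(1\pm\rho_{j+s}\delta'_{j+s})$, and it ends at level $m-s$.

If $M/2\le m-s<M$, the path crosses all $B$ blocks. Its $B$ displacements are then independent, and their laws do not depend on $j_0$ or $m$. By (3.7) and Lindeberg's central limit theorem, the expectation tends to $\prod_b\psi_{t_b(s)}(y_b)$.

The product in (3.5) is at least $\prod_{j=m+1}^n(1-\alpha_j)^{1-k}\ge(m/n)^{(1-k)/\theta}$. So, for large $M$, the coefficients with $M/2\le m-s<M$ have sum at least $c_0\Lambda^{-(1-k)/\theta}$, where $c_0>0$ depends only on $\theta$. Taking the supremum over $s$, we obtain for every $y$
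$$\liminf_{M\to\infty}\ \min_{\Lambda M\le j_0\le2\Lambda M}\ \sup_nx_n(j_0,y)\ge c_0\Lambda^{-(1-k)/\theta}\prod_b\Psi_0(y_b).\tag{3.8}$$

Suppose that $\Psi_0$ has $d$ nonzero values. The product in (3.8) then has at most $(B+1)^d$ nonzero values. One of them, $v$, is taken on a set $E$ with $v^2|E|\ge(B+1)^{-d}\|\Psi_0\|^{2B}$. By (3.8) and Fatou's lemma, for large $M$ we have $\sup_nx_n>\frac12c_0\Lambda^{-(1-k)/\theta}v$ on a set of measure at least $\frac12\Lambda M|E|$. Thus (2.16) is at least
$$\tfrac18c_0^2\Lambda^{1-2(1-k)/\theta}v^2|E|\ge\tfrac18c_0^2(B+1)^{-d}\varrho^B.$$
By (3.6), this tends to infinity with $B$. □

This construction relies on oscillating weights. For Halpern's steps, the restriction on $\gamma$ disappears when the oscillation is controlled.

**Theorem 3.3.** *Assume* (H1) *and* (H2), *with $f\equiv u$ and $\alpha_n=1/(n+1)$. Suppose that*
$$\sum_{m\ge n}\Big(|\lambda_{m+1}-\lambda_m|+|\beta_{m+1}-\beta_m|+\sum_{i,j}|\alpha_i^{m+1,j}-\alpha_i^{m,j}|\Big)=O(n^{-1/2}).$$
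*Then the sequence generated by* (1.3) *converges in order to $P_{\mathcal F}u$.*

*Proof.* The hypothesis gives $\sum_{m\ge n}|q_{m+1}-q_m|=O(n^{-1/2})$, and so $|q_n-p|=O(n^{-1/2})$. After forming $G_n$, $G$ and $D$, move the origin from $z$ to $u$. Then $Gz=z$, $Dz=0$ and
$$x_{n+1}=\tfrac n{n+1}G_nx_n.\tag{3.9}$$
For two solutions $y_n,y_n'$ of (3.9), the quantity $n\|y_n-y_n'\|$ is nonincreasing. From (2.7),
$$\|Dx-Dy\|^2\le2\langle(I-G)x-(I-G)y,x-y\rangle.\tag{3.10}$$
Let $v_n$ solve $v_n=\frac n{n+1}Gv_n$, that is, $n(I-G)v_n=-v_n$. Let $I_l=[2^l,2^{l+1})\cap\mathbb N$. We shall prove that
$$\sum_l\Big\|\max_{n\in I_l}|x_n-v_{2^l}|\Big\|^2<\infty.\tag{3.11}$$
Constants implicit in $\lesssim$ do not depend on $n,i,l$.

*Step 1: the points $v_n$.* Applied to $v_n$ and $z$, inequality (3.10) gives $\|v_n\|\le\|z\|$ and $Dv_n\to0$. Applied to $v_n$ and $v_{n+1}$, it gives
$$(2n+1)\|v_{n+1}-v_n\|^2+n(n+1)\|Dv_{n+1}-Dv_n\|^2\le\|v_{n+1}\|^2-\|v_n\|^2.$$
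Hence $s_l=(\|v_{2^{l+1}}\|^2-\|v_{2^l}\|^2)^{1/2}$ is square summable, and
$$\sum_{n\in I_l}\|v_{n+1}-v_n\|\le s_l,\qquad\sum_{n\in I_l}\|Dv_{n+1}-Dv_n\|\le2^{-l/2}s_l.$$
Put $c_l=2^{-l/8}+\sum_{i\ge0}2^{-|l-i|/8}s_i$. Then $\sum c_l^2<\infty$ and $c_i\le2^{|l-i|/8}c_l$. For $n\in I_l$,
$$\sqrt n\,\|Dv_n\|\lesssim c_l,\qquad n\|G_nv_n-Gv_n\|\lesssim c_l,\qquad1/n\le\min\{c_l,c_l^2\}.\tag{3.12}$$

*Step 2: restarted solutions.* Let $y_n=y_n^i$, $n\ge2^i$, solve (3.9) with $y_{2^i}=v_{2^i}$. Then
$$(n+1)\|y_{n+1}-v_{n+1}\|\le n\|y_n-v_n\|+n\|G_nv_n-Gv_n\|+(n+1)\|v_{n+1}-v_n\|.$$
Summation gives $n\|y_n-v_n\|\lesssim\sum_{l'\le l}2^{l'}c_{l'}\lesssim2^lc_l$ for $n\in I_l$. Consequently
$$\|y_{n'}-v_{n''}\|\lesssim c_l\qquad(n\in I_l,\ l\ge i,\ n\le n',n''\le2n).\tag{3.13}$$

*Step 3: their speed.* Put $e_n=n(y_{n+1}-y_n)$. We claim that
$$\|e_n\|\lesssim2^{(l-i)/4}c_l\qquad(n\in I_l,\ l\ge i).\tag{3.14}$$
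For $n\in I_l$ write $\delta_n=\sqrt n\|Dy_n\|$ and $\omega_n=c_l(c_l+\|e_n\|)$. By (3.9) and (2.8),
$$n(I-G)y_n=-e_n-y_{n+1}+r_n,\qquad\|r_n\|\lesssim\delta_n.$$
Apply (3.10) to $y_n$ and $v_n$, and use (3.12) and (3.13). This gives $\delta_n^2\lesssim c_l(c_l+\|e_n\|+\delta_n)$, and so $\delta_n^2\lesssim\omega_n$.

Applied to $y_n$ and $v=v_{2n}$, inequality (3.10) gives
$$\tfrac12\langle v,y_n-v\rangle\le\langle-e_n-(y_{n+1}-v)+r_n,\ y_n-v\rangle\le K\omega_n.$$
Thus $\|y_n\|^2\le\|v_{2n}\|^2+K\omega_n$. Put $t_n=1+1/n$. The $y_n$ are uniformly bounded, so
$$\big|t_n\|y_{n+1}\|^2-\|y_n\|^2\big|\lesssim(1+\|e_n\|)/n\lesssim\omega_n.$$

Let $\eta_n=n\|G_{n+1}y_n-G_ny_n\|$. By (2.8), $\eta_n\lesssim\sqrt n\,|q_{n+1}-q_n|\,\delta_n$. Since $G_ny_n=t_ny_{n+1}$,
$$n\|t_{n+1}y_{n+2}-t_ny_{n+1}\|\le\|e_n\|+\eta_n.$$
Square this and use the identity $\|by-ax\|^2=ab\|y-x\|^2+(a-b)(a\|x\|^2-b\|y\|^2)$. For $W_n=t_n(\|e_n\|^2-\|y_{n+1}\|^2)$ we obtain
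$$W_{n+1}\le W_n+t_n(2\|e_n\|\eta_n+\eta_n^2).\tag{3.15}$$

Now fix $l\ge i$ and consider the range $2^i\le n<2^{l+1}$. Let $\bar e$ be the maximum of $\|e_n\|$ there. Put
$$\bar c=\max_{i\le l'\le l}c_{l'},\qquad\omega=\bar c(\bar c+\bar e),\qquad h=l-i+1.$$
On this range $\sum\eta_n\lesssim h\sqrt\omega$ and $\|v_{2n}\|^2-\|v_{2^i}\|^2\lesssim h\bar c^2$. By (3.12), $\|e_{2^i}\|\lesssim c_i$, so $W_{2^i}\le-\|v_{2^i}\|^2+K\omega$. We have also shown that $\|e_n\|^2\le W_n+\|v_{2n}\|^2+K\omega$. Summing (3.15) therefore yields
$$\bar e^2\lesssim h\bar e\sqrt\omega+h^2\omega.$$
Hence $\bar e^2\lesssim h^2\omega$, and $\bar e\lesssim h^2\bar c\le h^22^{(l-i)/8}c_l$. This proves (3.14).

*Step 4: maxima over $I_l$.* Suppose that $\|\varphi_n\|\le a$ and $\|\varphi_{n+1}-\varphi_n\|\le2^{-l}b$ within $I_l$. Pointwise, $\max\varphi_n^2\le\varphi_{2^l}^2+\sum|\varphi_{n+1}^2-\varphi_n^2|$. Therefore
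$$\Big\|\max_{n\in I_l}|\varphi_n|\Big\|^2\le a^2+2ab.\tag{3.16}$$
For $n\in I_l$ write
$$y_n^0-v_{2^l}=\sum_{i<l}(y_n^i-y_n^{i+1})+(y_n^l-v_{2^l}).$$
By (3.13),
$$\|y_n^i-y_n^{i+1}\|\le\frac{2^{i+1}}n\|y^i_{2^{i+1}}-v_{2^{i+1}}\|\lesssim2^{-7(l-i)/8}c_l.$$
By (3.14) and (3.16), the maximum of $|y_n^i-y_n^{i+1}|$ over $I_l$ has norm $\lesssim2^{-5(l-i)/16}c_l$. The corresponding norm for the last term is $\lesssim c_l$. So $\|\max_{I_l}|y_n^0-v_{2^l}|\|\lesssim c_l$. Since $\|x_n-y_n^0\|=O(1/n)$, (3.11) follows.

The same estimate holds for a sequence $x_n'$ generated with $G_n\equiv G$. Thus $x_n-x_n'\to0$ in order. Theorem 3.1, with $\gamma=k=0$ and $\theta=1$, gives $x_n'\to z$ in order. □

**Theorem 3.4.** *Let $\alpha_n=1/(n+1)$ and $0\le\beta<1$. Let $\{a_n\}\subset(0,1)$ be monotone with limit $a\in(0,1)$. For the scheme* (1.4) *with $f\equiv u$, the following are equivalent.*

(i) *It converges in order, in every $L^2$ space, for all $u,x_1$ and all order preserving nonexpansive $T_1,T_2$ with a common fixed point.*

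(ii) *It converges almost everywhere whenever $u\in L^2$, $x_1=0$, and $T_ix=x\circ\tau_i$ for commuting automorphisms $\tau_1,\tau_2$ of a probability space.*

(iii) *$a_n-a=O(n^{-1/2})$.*

*Proof.* Theorem 3.3 shows that (iii) implies (i), and (i) clearly implies (ii).

Suppose that (iii) fails, and let $\Delta_l=|a_{2^{l+1}}-a_{2^l}|$. Then $2^{l/2}\Delta_l$ is unbounded. For $l_0$ at which it is large, choose $l$ to maximize $2^{l/2-|l-l_0|}\Delta_l$. In this way we obtain a sequence of indices $l\to\infty$ with
$$2^{l/2}\Delta_l\to\infty,\qquad\Delta_{l\pm1}\le3\Delta_l.$$
Put $M=2^{l-1}$, $\Delta=a_{4M}-a_{2M}$ and
$$\phi_M(t)=(a_{\lfloor tM\rfloor}-a_{2M})/\Delta\qquad(1\le t\le8).$$
These functions are nondecreasing with values in $[-3,4]$. By Helly's theorem, a subsequence converges pointwise to a function $\phi$, with $\phi\le0$ on $[1,2]$ and $\phi\ge1$ on $[4,8]$.

The curve $\Gamma(t)=(t,\int_1^t\phi)$ is $5$-Lipschitz. By the area formula, the set
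$$E=\{\Gamma(s)-\Gamma(t):1\le s\le2,\ 4\le t\le8\}$$
has positive area, since the Jacobian is $\phi(t)-\phi(s)\ge1$ almost everywhere.

Let $\tau_1,\tau_2$ be the translations of $\mathbb R^2$ by
$$h_1=\frac{(0,1)}{(1-\beta)M\Delta},\qquad h_2=\frac{(1,0)}{(1-\beta)M}-a_{2M}h_1.$$
Then
$$x_{n+1}(y)=\frac1{n+1}\sum_{m=1}^n\mathbb E\,u(y+\Xi_{m+1}+\dots+\Xi_n).$$
Here the $\Xi_j$ are independent and equal $0$, $h_2$, $h_1+h_2$ with probabilities $\beta$, $(1-\beta)(1-a_j)$, $(1-\beta)a_j$. For $M\le j\le8M$ we have $\mathbb E\,\Xi_j=M^{-1}(1,\phi_M(j/M))$. The total variance of these variables is $O(1/M+1/(M\Delta^2))$, which tends to zero. So, for continuous $u\ge0$ with compact support and $4\le t\le8$,
$$\liminf_{M\to\infty}\ \sup_nx_n(y)\ge\frac18\int_1^3u\big(y+\Gamma(t)-\Gamma(s')\big)\,ds'.$$

Take $u(y)=(\min\{|y|^{-1},e^R\}-1)^+$ with $R>0$. Then $\|u\|^2\le\pi(2R+1)$. For $y=\Gamma(s)-\Gamma(t)\in E$, the integral is at least
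$$\int_0^{1/5}\big(\min\{(5v)^{-1},e^R\}-1\big)\,dv=R/5.$$
By Fatou's lemma, for large $M$ we have $\sup_nx_n>R/50$ on a set of area at least $|E|/2$. So (2.16) is at least $R^2|E|/(5000\pi(2R+1))$, which is unbounded in $R$. By Lemma 2.5, (ii) fails. □

For example, $a_n=\frac12+\frac14n^{-1/3}$ and $\beta=\frac12$ satisfy the parameter conditions of [8, Theorem 3.1]. Yet for suitable commuting automorphisms the iterates are unbounded at almost every point.

We record two direct consequences of Theorems 3.1 and 3.2.

**Corollary 3.5.** *Assume* (H1) *and* (H2), *with $k<\frac12$ and $\alpha_n=(n+1)^{-d}$, where $0<d\le1$. If $\lambda_n$, $\beta_n$ and all $\alpha_i^{n,j}$ are within $o(\sqrt{\alpha_n})$ of their limits, then* (1.3) *converges in order to $z=P_{\mathcal F}f(z)$.*

*Proof.* Here $\gamma=0$ and $\theta\le1$. □

**Corollary 3.6.** *Consider* (1.4) *with $f\equiv u$, $\beta=0$, $\alpha_n=1/(n+1)$ and $|a_n-\frac12|\le\varrho/\sqrt n$. If $\varrho<\frac12$, it converges in order for all order preserving nonexpansive $T_1,T_2$ with a common fixed point. If $\varrho>\frac12$, it diverges almost everywhere for some such weights, some pair of automorphisms of a probability space, some $u\in L^2$ and $x_1=0$.*

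*Proof.* Here $k=0$, $\theta=1$ and $\gamma\le4\varrho^2$. Apply Theorem 3.1 for the first assertion, and Theorem 3.2 with $\gamma=4\varrho^2$ for the second. □

**Remark 3.7.** We do not settle the case of equality in (3.1), and we do not claim that (3.1) is sharp when $2k>\theta$. Sharpness of the constant is proved for the family (1.4) with $\beta=0$, not for every choice of limit parameters. Theorems 3.3 and 3.4 are proved only for constant $f$ and $\alpha_n=1/(n+1)$.
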